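# On the Worst-Case Convergence Rate of Interior Point Sensitivities in Linear-Quadratic Optimal Control

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strongly convex quadratic problems in $L_2$ with a nonnegativity constraint and a scalar parameter which enters the linear term affinely. No complementarity condition is imposed. For problems of condition number at most $\kappa\ge 9$, the best uniform rate at which interior point sensitivities converge, in the quadratic mean over the parameter, is shown to have an exponent of exact order $\kappa^{-1/2}$. The lower bound comes from explicit examples in which the error is large at every parameter. For a fixed problem whose coupling operator is compact from $L_2$ to $L_\infty$, the rates which Griesse and Weiser obtained under strong complementarity with exponent $r<1$ hold outside a parameter set of Hausdorff dimension at most $r$, and those for $r=1$ hold in the mean. The dimension bound is attained, and $L_\infty$ cannot be replaced by any $L_s$ with $s<\infty$.

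**AMS MSC 2020:** 90C51, 90C31, 49K40

**Keywords:** interior point methods, parametric sensitivity, lower bounds, optimal control

## 1 Introduction

The subject of this paper is the family of problems

$$\min_u\ \frac12\langle u,Ku\rangle+\frac\alpha2\|u\|_{L_2}^2+\langle f+ph,u\rangle\quad\text{s.t. } u\ge0, \tag{1}$$

where the control $u$ is a function on a domain $\Omega$, the operator $K$ is positive semidefinite, and $p\in P=(-1,1)$ is a parameter. Interior point methods replace the complementarity condition between $u$ and its multiplier $\eta$ by $u\eta=\mu$. The derivative $u_p(p,\mu)$ of the relaxed solution is cheap to compute and is commonly used in place of the exact sensitivity $u_p(p,0)$, see for instance [6, 11].

The error of this substitution in function space was estimated by Griesse and Weiser [7, Theorem 4.8]. They assume that $K:L_2\to L_\infty$ is compact and that, at the given parameter, the strong complementarity condition

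$$|\{x\in\Omega: u(p,0)+\eta(p,0)\le\epsilon\}|\le c\,\epsilon^r\quad\text{for all }\epsilon>0 \tag{2}$$

holds with some $0<r\le1$. Their conclusion is that, for small $\mu$,

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_q}\le c\,\mu^{r/(2q)},\qquad q\in[2,\infty). \tag{3}$$

At a single parameter, some condition like (2) is needed even if $K=0$. However, (2) concerns the unknown solution. It is therefore natural to ask whether (3) holds without it for most parameters, and with a constant which is controlled by the condition number $\kappa=1+\|K\|/\alpha$.

Our main result is that the second hope fails, and it identifies the order of the exponent which replaces $1/4$ in $L_2$. Normalize $\alpha=|\Omega|=1$ and $\|h\|_{L_\infty}\le1$. For every $\kappa\ge9$ and every even $n\ge2$, we construct a problem in the class of [7], with $K$ of rank $n+1$, such that

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_2}\ge\frac1{28}\,\mu^{3/(2\sqrt\kappa)}\,\|u_p(p,0)\|_{L_2}\quad\text{for all }p\in P\text{ and }2^{-n}\le\mu\le1 .$$

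With $\kappa=10^4$, $n=100$ and $\mu=2^{-100}$, for instance, the control is accurate to $2^{-50}$, while its sensitivity is wrong by more than one percent at every parameter. Conversely, we prove that the root mean square error over $P$ never exceeds $30\,\mu^{c_0/\sqrt\kappa}$ for $\mu\le1$, where $c_0>0$ is an absolute constant. The best exponent which holds uniformly at condition number $\kappa$ is thus of order $\kappa^{-1/2}$. By contrast, the solutions converge uniformly with exponent $1/2$.

If the constants may depend on the problem, (2) can indeed be removed. For compact $K:L_2\to L_\infty$ and any $r<1$, we show that (3) holds outside a set of parameters of Hausdorff dimension at most $r$, and that it holds with $r=1$ in the mean. Examples show that the dimension is optimal, that the mean rate $1/4$ does not improve for $q<2$, and that it can be lost if $K$ only maps compactly into some $L_s$ with $s<\infty$.

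We are not aware of earlier bounds of this kind. For barrier model predictive control, Pfrommer et al. [11] bound the error of the solution and its first two parameter derivatives, and they show that any smoothing of a kink must have large curvature. Limits of derivatives of penalty approximations for the obstacle problem are described in [1]. Parametric programs with exponentially many breakpoints are well known [9, 8]. A count of breakpoints does not bound the error in (3) from below, since the jumps of the sensitivity may be tiny or concentrated on few parameters. Our examples keep the jumps large and spread them evenly over $P$ at a prescribed condition number. They combine the modulus form of complementarity problems [2] with iterated tent maps, which Telgarsky [12] used for lower bounds on neural networks. The upper bounds draw on the boundedness of $w\mapsto|w|$ in Sobolev spaces of order below $3/2$ [3, 10] and on ideas from the theory of delta-convex maps [13].

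Section 2 fixes the setting. In Section 3 we study how the sensitivities vary with the parameter, and Section 4 derives upper bounds from this. Section 5 contains the lower bounds, whose proofs use only Section 2. A truncation lemma is deferred to the appendix.

The letter $c$ stands for positive constants which may change from line to line. They may depend on the problem and on the exponents $q,r,s$, but not on $p$ or $\mu$. For $s=\infty$ we read $1/s$ as $0$ and $(s-1)/(4s-2)$ as $1/4$.

## 2 Problem Setting

Let $|\Omega|=1$ and write $L_q=L_q(\Omega)$. Dividing the objective and $\mu$ by $\alpha$, we may take $\alpha=1$. The first of the following assumptions is always in force. The second one, which is the smoothing hypothesis of [7], is used only where stated.

**Assumption 2.1.** The operator $K:L_2\to L_2$ is self-adjoint with $0\le K\le(\kappa-1)I$ for some $\kappa\ge1$. Moreover, $f,h\in L_\infty$ and $\|h\|_{L_\infty}\le1$.

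**Assumption 2.2.** The operator $K$ is compact from $L_2$ to $L_\infty$.

For $\mu\ge0$, the relaxed optimality system is

$$\eta=(I+K)u+f+ph,\qquad u\eta=\mu,\qquad u\ge0,\quad\eta\ge0. \tag{4}$$

For $\mu=0$ it characterizes the solution of (1). We rewrite it in modulus form (cf. [2]), using

$$\beta=\sqrt\kappa,\qquad\rho=\frac{\beta-1}{\beta+1},\qquad\varphi_\mu(t)=\sqrt{t^2+4\beta\mu},\qquad C=(\beta I-H)(\beta I+H)^{-1},$$

where $H=I+K$. The spectrum of $H$ lies in $[1,\beta^2]$, so that $\|C\|_{L_2\to L_2}\le\rho<1$.

**Lemma 2.3.** *For all $p\in\mathbb R$ and $\mu\ge0$, system (4) has a unique solution in $L_2\times L_2$. It is given by*

$$u=\frac{\varphi_\mu(w)+w}{2\beta},\qquad\eta=\frac{\varphi_\mu(w)-w}{2}, \tag{5}$$

*where $w$ is the unique solution of*

$$w=C\varphi_\mu(w)-(I+C)(f+ph). \tag{6}$$

*Moreover,*

$$\|u(p,\mu)-u(t,\mu)\|_{L_2}\le|p-t|,\qquad\|u(p,\mu)-u(p,0)\|_{L_2}\le\sqrt\mu. \tag{7}$$

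*Proof.* Formula (5) parametrizes the pairs $u,\eta\ge0$ with $u\eta=\mu$ by $w=\beta u-\eta$. The first equation in (4) becomes

$$(\beta I+H)w=(\beta I-H)\varphi_\mu(w)-2\beta(f+ph).$$

This is (6), because $I+C=2\beta(\beta I+H)^{-1}$. The right hand side of (6) is a contraction in $L_2$.

Let $(\delta u,\delta\eta)$ be the difference of two solutions. If they belong to $(p,\mu)$ and $(t,\mu)$, then $\delta u\,\delta\eta\le0$ pointwise, and hence $\|\delta u\|_{L_2}^2\le|p-t|\,|\langle h,\delta u\rangle|$. If they belong to $(p,\mu)$ and $(p,0)$, then $\delta u\,\delta\eta\le\mu$, and hence $\|\delta u\|_{L_2}^2\le\langle\delta u,H\delta u\rangle\le\mu$. $\square$

By $u_p(p,\mu)$ we denote the derivative from the right of $p\mapsto u(p,\mu)\in L_2$. In view of (7) it exists for almost all $p$ and agrees with the weak derivative. In our examples it exists for all $p$. The mean error is

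$$E_q(\mu)=\|u_p(\cdot,\mu)-u_p(\cdot,0)\|_{L_q(P\times\Omega)}.$$

## 3 Parameter Dependence of the Sensitivities

This section provides two bounds on the oscillation of $u_p$ as a function of $p$, both uniform in $\mu$. The first is weak but involves only $\kappa$. The second is stronger and requires Assumption 2.2.

For an interval $I$, let $v_I$ be the mean of $v$ over $I$ and put

$$[v]_I^2=\int_I\int_I\frac{|v(p)-v(t)|^2}{|p-t|^{3/2}}\,dp\,dt .$$

Writing the variance as a double integral, we see that

$$\|v-v_I\|_{L_2(I)}^2\le|I|^{1/2}[v]_I^2. \tag{8}$$

We equip $V=H^{1/4}(P)$ with the norm $\|v\|_V^2=\|v\|_{L_2(P)}^2+[v]_P^2$. Let $\Lambda$ be the positive self-adjoint operator in $L_2(P)$ with domain $V$ and $\|\Lambda v\|_{L_2(P)}=\|v\|_V$. For $\theta\in[0,1]$, let $V_\theta$ be the domain of $\Lambda^\theta$, with norm $\|v\|_\theta=\|\Lambda^\theta v\|_{L_2(P)}$.

Interpolation in such Hilbert scales is exact, see [4]. That is, if a linear operator has norm at most $1$ on $L_2(P)$ and at most $A$ from $V$ to $V$, then it has norm at most $A^\theta$ from $V_\theta$ to $V_\theta$. The same holds with both target spaces $V$ and $V_\theta$ replaced by $L_2(P)$.

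For functions on $P\times\Omega$ we use the space $Y_\theta=L_2(\Omega;V_\theta)$.

**Lemma 3.1.** *Let $A\ge3$ be the absolute constant of Lemma A.1 and let $\theta=1/(\beta\ln A)$. Then $\|u_p(\cdot,\mu)\|_{Y_\theta}\le12$ for all $\mu\ge0$.*

*Proof.* Consider the fixed point iterates $w^j$ of (6), starting from $w^0=0$. They are Lipschitz maps from $P$ to $L_2$, hence elements of $L_2(\Omega;H^1(P))$, and they converge to $w$ uniformly in $p$.

The operator $C$ acts only on $x$ and $\Lambda^\theta$ acts only on $p$, so $C$ has norm at most $\rho$ on $Y_\theta$. Since $\Lambda1=1$, we have $\|(I+C)h\|_{Y_\theta}\le2\sqrt2$. Applying Lemma A.1 for almost every $x$ gives

$$\|w^{j+1}_p\|_{Y_\theta}\le\rho A^\theta\|w^j_p\|_{Y_\theta}+2\sqrt2 .$$

Now $A^\theta=e^{1/\beta}$ and $\rho\le e^{-2/\beta}$, so that $1-\rho A^\theta\ge1-e^{-1/\beta}\ge1/(2\beta)$. Thus $\|w_p^j\|_{Y_\theta}\le6\beta$ for all $j$. By weak lower semicontinuity the same bound holds for $w_p$. Finally, (5) and Lemma A.1 yield $\|u_p\|_{Y_\theta}\le3(1+e)\le12$. $\square$

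For the rest of this section, let Assumption 2.2 hold and let $\mu>0$. We set

$$d=u-\eta=-Ku-f-ph\in L_\infty,\qquad S=u+\eta=\sqrt{d^2+4\mu}\ge2\sqrt\mu .$$

Then $u=\pi_\mu(d)$ with the convex function $\pi_\mu(t)=(t+\sqrt{t^2+4\mu})/2$. We regard $\xi=\pi_\mu'(d)\in(0,1)$ also as a multiplication operator, and we introduce

$$R=K^{1/2}(I+K^{1/2}\xi K^{1/2})^{-1}K^{1/2},\qquad\Gamma=1+\kappa\|K\|_{L_2\to L_\infty}.$$

The operator $R$ is self-adjoint with $0\le R\le K$. Multiplying out shows that

$$(I+K\xi)^{-1}=I-R\xi,\qquad(I+\xi K)^{-1}=I-\xi R,\qquad R=K(I-\xi R)=(I-R\xi)K.$$

Hence $\|R\|_{L_2\to L_\infty}\le\Gamma-1$, and both inverses have norm at most $\Gamma$ on $L_q$ for $q\in[2,\infty]$. The implicit function theorem, applied to $d+K\pi_\mu(d)+f+ph=0$, shows that $d$ is a smooth function of $(p,\mu)$ with values in $L_\infty$. Its derivatives $d_p=-(I-R\xi)h$ and $d_\mu=-R(1/S)$ satisfy

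$$\|d_p\|_{L_\infty}\le\Gamma,\qquad\|d_\mu\|_{L_\infty}\le\Gamma\mu^{-1/2}. \tag{9}$$

The role of the left hand side of (2) will be played by

$$D(p,\mu)=\sqrt\mu\int_\Omega\nu\,dx,\qquad\text{where}\quad\nu=\pi_\mu''(d)\,d_p^2=\frac{2\mu}{S^3}\,d_p^2 .$$

This is a smoothed measure of the region where $S$ is of order $\sqrt\mu$, weighted by $d_p^2$.

**Lemma 3.2.** *Under Assumption 2.2, we have for $q\in[2,\infty)$*

$$\mu\|u_{p\mu}\|_{L_q}\le cD^{1/q},\qquad\sqrt\mu\,\|u_{pp}\|_{L_2}\le cD^{1/2}, \tag{10}$$

$$\mu|D_\mu|+\sqrt\mu\,|D_p|\le cD. \tag{11}$$

*Proof.* Differentiating $u_p=\xi d_p$ and $d_p=-Ku_p-h$ gives

$$u_{p\mu}=(I-\xi R)(\xi_\mu d_p),\qquad u_{pp}=(I-\xi R)\nu .$$

Here $\xi_\mu=(2\mu d_\mu-d)/S^3$, so $|\xi_\mu|\le cS^{-2}$ by (9). Using (9) and $S\ge2\sqrt\mu$, we find

$$|\mu\,\xi_\mu d_p|^q\le c\,(\sqrt\mu/S)^{2q}d_p^2\le c\,(\sqrt\mu/S)^3d_p^2\le c\sqrt\mu\,\nu .$$

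Similarly, $(\sqrt\mu\,\nu)^2\le c\sqrt\mu\,\nu$. Integration over $\Omega$ proves (10).

Next write $D=\|\omega d_p\|_{L_2}^2$ with $\omega=\sqrt2\,(\sqrt\mu/S)^{3/2}\le1$. Let $\partial$ stand for either $\mu\,\partial_\mu$ or $\sqrt\mu\,\partial_p$. By (9) we have $|\partial S|\le c\sqrt\mu\le cS$, and thus $|\partial\omega|\le c\,\omega$. By (10), $\|\partial d_p\|_{L_2}=\|K\partial u_p\|_{L_2}\le cD^{1/2}$. The product rule now gives $|\partial D|\le cD$. $\square$

The next proof splits $P$ into finitely many sets, on each of which a scalar function of the solution touches its convex envelope. The splitting is modeled on inverse function arguments for delta-convex maps [13]. The final step is the one-dimensional Alexandrov contact set estimate.

**Lemma 3.3.** *Under Assumption 2.2, we have $\int_PD(p,\mu)\,dp\le c\sqrt\mu$ for all $\mu>0$.*

*Proof.* By compactness there are measurable functions $\xi_1,\dots,\xi_N:\Omega\to[0,1]$ such that every measurable $\tilde\xi:\Omega\to[0,1]$ satisfies $\|K(\tilde\xi-\xi_j)\|_{L_\infty}\le1/(2\Gamma)$ for some $j$. Fix $\mu$, and let $P_j$ be the relatively closed set of those $p\in P$ for which $\xi=\xi(p)$ satisfies this inequality with index $j$. From $R=(I-R\xi)K$ we obtain

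$$\|R(\xi-\xi_j)\|_{L_\infty}\le\tfrac12\quad\text{for }p\in P_j .$$

Define $G_j(p)=\int_\Omega(u(p)-\xi_jd(p))\,dx$. Its derivative $G_j'=\int_\Omega(\xi-\xi_j)d_p\,dx$ takes values in $[-\Gamma,\Gamma]$.

Let $p\in P_j$ and $t\in P$, and evaluate $\xi$ and $R$ at $p$. By convexity of $\pi_\mu$,

$$g=u(t)-u(p)-\xi\,(d(t)-d(p))\ge0 .$$

The definition of $d$ gives $(I+K\xi)(d(t)-d(p))=-(t-p)h-Kg$. Hence $d(t)-d(p)=(t-p)d_p(p)-Rg$, and by symmetry of $R$,

$$G_j(t)-G_j(p)-(t-p)G_j'(p)=\int_\Omega\big(1-R(\xi-\xi_j)\big)g\,dx\ge\frac12\int_\Omega g\,dx\ge0 .$$

This has two consequences. First, dividing by $(t-p)^2/2$ and letting $t\to p$, we find $G_j''\ge\frac12\int_\Omega\nu\,dx$ on $P_j$. Second, adding the inequalities for two points of $P_j$ shows that $G_j'$ is nondecreasing on $P_j$. Apart from countably many values, it therefore attains each value at most once on $P_j$. The area formula gives $\int_{P_j}G_j''\,dp\le2\Gamma$. Summation over $j$ yields $\int_P\int_\Omega\nu\,dx\,dp\le4\Gamma N$. $\square$

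## 4 Convergence of Parametric Sensitivities

We begin with the estimate which is uniform over all problems of a given condition number. It needs no smoothing property of $K$.

**Theorem 4.1.** *There is an absolute constant $c_0>0$ such that, under Assumption 2.1,*

$$E_2(\mu)\le30\,\mu^{c_0/\sqrt\kappa}\quad\text{for all }0<\mu\le1 .$$

*Proof.* Let $v=u(\cdot,\mu)-u(\cdot,0)$. Divide $P$ into intervals of equal length $\tau\in[\mu^{1/4}/2,\mu^{1/4}]$, and let $\Pi$ be the operator which averages over each of them. On each interval, $\Pi v_p$ is a difference quotient of $v$. Thus (7) gives

$$\|\Pi v_p\|_{L_2(P\times\Omega)}\le2\sqrt2\,\sqrt\mu/\tau\le6\mu^{1/4}.$$

The operator $I-\Pi$ has norm at most $1$ on $L_2(P)$. By (8), its norm from $V$ to $L_2(P)$ is at most $\tau^{1/4}$. Interpolation and Lemma 3.1 yield

$$\|(I-\Pi)v_p\|_{L_2(P\times\Omega)}\le\tau^{\theta/4}\|v_p\|_{Y_\theta}\le24\,\mu^{\theta/16}.$$

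The claim follows with $c_0=1/(16\ln A)$. $\square$

For a fixed problem with smoothing $K$, we recover the rates (3) without condition (2).

**Theorem 4.2.** *Suppose that Assumptions 2.1 and 2.2 hold.*

*(a) For $q\in[2,\infty)$ and all $\mu>0$, we have $E_q(\mu)\le c\,\mu^{1/(2q)}$.*

*(b) For every $r\in(0,1)$ there is a set $Z_r\subset P$ of Hausdorff dimension at most $r$ with the following property. At each $p\in P\setminus Z_r$, the map $u(\cdot,0)$ is differentiable in $L_2$, and there is $\mu_0(p)>0$ such that*

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_q}\le c\,\mu^{r/(2q)}\quad\text{for all }\mu<\mu_0(p)\text{ and }q\in[2,\infty).$$

*Proof.* (a) Lemmas 3.2 and 3.3 give $\|u_{p\mu}\|_{L_q(P\times\Omega)}\le c\,\mu^{-1+1/(2q)}$, which is integrable at $\mu=0$. Hence $u_p(\cdot,\mu)$ converges in $L_q(P\times\Omega)$ at the stated rate. By (7), the limit is the weak derivative of $u(\cdot,0)$.

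(b) Call a dyadic interval $I\subset[-1,1]$ of length $2^{-k}$ *bad* if $D(p,\mu)>\mu^{r/2}$ at some point of $I\times[4^{-k-1},4^{-k}]$. By (11), the values of $D$ on this rectangle differ at most by a constant factor. Thus $D(\cdot,4^{-k})\ge c\,2^{-kr}$ throughout a bad interval. By Lemma 3.3 there are at most $c\,2^{kr}$ bad intervals of length $2^{-k}$.

Let $Z_r$ consist of the points of $P$ which lie in infinitely many bad intervals. The sum of $|I|^{r'}$ over all bad intervals is finite for every $r'>r$, so $Z_r$ has dimension at most $r$.

For $p\notin Z_r$ we have $D(p,\mu)\le\mu^{r/2}$ for all $\mu$ below some $\mu_0(p)$. Integrating the first estimate in (10), we see that $u_p(p,\mu)$ converges to some $\bar v$ at the stated rate. It remains to identify $\bar v$. Fix $Q\ge1$, and for small $t\ne0$ put $\sqrt\mu=|t|/Q$. By (11), $D(\cdot,\mu)\le e^{cQ}\mu^{r/2}$ between $p$ and $p+t$. Hence (7) and the second estimate in (10) give

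$$\Big\|\frac{u(p+t,0)-u(p,0)}t-u_p(p,\mu)\Big\|_{L_2}\le\frac2Q+c\,Qe^{cQ}\mu^{r/4}.$$

Letting first $t\to0$ and then $Q\to\infty$ shows that $\bar v$ is the derivative of $u(\cdot,0)$ at $p$. $\square$

Table 1 compares these rates with the limits set by the examples of the next section.

| problem class | error | exponent attained | exponent cannot exceed |
|---|---|---|---|
| uniformly for given $\kappa\ge9$ | $E_2$ | $c_0/\sqrt\kappa$ | $3/(2\sqrt\kappa)$ |
| fixed problem, $K:L_2\to L_\infty$ compact | $E_q$, $2\le q<\infty$ | $1/(2q)$ | $1/(2q)$ |
| fixed problem, $K:L_2\to L_\infty$ compact | $E_q$, $1\le q\le2$ | $1/4$ | $1/4$ |
| fixed problem, $K:L_2\to L_s$ compact, $2\le s<\infty$ | $E_2$ | $c_0/\sqrt\kappa$ | $(s-1)/(4s-2)$ |

Table 1: Exponents of $\mu$ which can be guaranteed for the mean error. The gap in the last row is left open.

## 5 Examples and Lower Bounds

All examples are posed on $\Omega=(0,1)$.

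### 5.1 A Decoupled Example

**Proposition 5.1.** *The exponent in Theorem 4.2(a) and the dimension in Theorem 4.2(b) are optimal, even for $K=0$.*

*Proof.* Let $K=0$ and $h=-1$, so that $u(p,\mu)=\big(p-f+\sqrt{(p-f)^2+4\mu}\big)/2$. The exact sensitivity takes only the values $0$ and $1$, whereas $u_p(p,\mu)\in[1/4,3/4]$ wherever $|p-f|\le\sqrt\mu$. If $\lambda$ is the distribution of $f$, it follows that

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_q}\ge\tfrac14\,\lambda\big([p-\sqrt\mu,p+\sqrt\mu]\big)^{1/q}.$$

For $f(x)=x$ we obtain $E_q(\mu)\ge c\,\mu^{1/(2q)}$ for $\mu\le1$.

Next, let $0<r_j<r$ with $r_j\to r$. Choose self-similar Cantor sets $F_j\subset P$ of dimension $r_j$. Their natural probability measures satisfy $\lambda_j([p-\epsilon,p+\epsilon])\ge c_j\epsilon^{r_j}$ for $p\in F_j$ and $\epsilon\le1$. Let $f$ be the quantile function of $\lambda=\sum_{j\ge1}2^{-j}\lambda_j$. Then the error is not $O(\mu^{r/(2q)})$ at any point of $\bigcup_jF_j$, which is a set of dimension $r$. $\square$

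### 5.2 Problems with an Explicit Central Path

We would like (6) to be a recursion, in which each component of $w$ is computed from earlier ones. The operator $C$ has to be symmetric, however, so later components act back on earlier ones. We remove this effect by storing every component twice, with opposite signs. Since $\varphi_\mu$ is even, the two backward contributions cancel along the whole central path.

Divide $\Omega$ into $n$ cells of equal length. Let $\sigma=1$ on the left half and $\sigma=-1$ on the right half of each cell. We identify $\mathbb R^n$ with the space $X$ of cellwise constant functions. Note that $X$ and $\sigma X$ are orthogonal in $L_2$.

**Lemma 5.2.** *Let $0<\rho<1$, $\beta=(1+\rho)/(1-\rho)$ and $\kappa=\beta^2$. Let $B\in\mathbb R^{n\times n}$ have spectral norm at most $\rho$, and let $b(p)=b^0+pb^1\in\mathbb R^n$ with $B^\top b^1=0$ and $\|b^1\|_\infty\le1$. Then there is a problem satisfying Assumptions 2.1 and 2.2 whose solution is, for all $p$ and all $\mu\ge0$,*

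$$u=\frac{y+\sigma z}{2\beta},\qquad\text{where}\quad y=\varphi_\mu(z),\quad z=By+b(p). \tag{12}$$

*Its operator has finite rank, and $\|K\|_{L_2\to L_s}\le(\kappa-1)(2n)^{1/2-1/s}$ for $s\in[2,\infty]$.*

*Proof.* For $v_1,v_2\in X$ and $v_3\perp X\oplus\sigma X$, define

$$C(v_1+\sigma v_2+v_3)=B^\top v_2+\sigma Bv_1+\rho v_3 .$$

This operator is self-adjoint with norm at most $\rho$. Put

$$K=\beta(I-C)(I+C)^{-1}-I,\qquad f+ph=-(I+C)^{-1}\sigma b(p). \tag{13}$$

Then $0\le K\le(\kappa-1)I$, and $C$ is the operator associated with $K$ in Section 2. Moreover, $K$ vanishes on $(X\oplus\sigma X)^\perp$. Its range therefore consists of step functions on intervals of length $1/(2n)$, which gives the norm bound. The data $f$ and $h$ are step functions as well, and $h=-\sigma b^1$ because $C\sigma b^1=0$.

By contraction, (12) determines $z\in X$ uniquely. The function $w=\sigma z$ satisfies $\varphi_\mu(w)=y\in X$, and hence $C\varphi_\mu(w)+\sigma b(p)=\sigma(By+b(p))=w$. Thus $w$ solves (6), and Lemma 2.3 applies. $\square$

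The cell means of $u$ are $y/(2\beta)$, and averaging does not increase $L_q$ norms. Consequently,

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_q}\ge\frac1{2\beta}\|y_p(p,\mu)-y_p(p,0)\|_{L_q}. \tag{14}$$

### 5.3 A Tent Map Example

We now come to the main result. For $\kappa\ge9$, that is, $\rho\ge1/2$, define

$$\gamma=\frac{\ln(1/\rho)}{2\ln(2/\rho)} .$$

Then $\gamma<1/4$ as soon as $\kappa>9$. Convexity of $\operatorname{artanh}$ on $[0,1/3]$ gives $\ln(1/\rho)=2\operatorname{artanh}(1/\beta)\le3(\ln2)/\beta$, and therefore

$$\gamma\le\frac3{2\sqrt\kappa}. \tag{15}$$

**Theorem 5.3.** *Let $\kappa\ge9$ and let $n\ge2$ be even. There is a problem satisfying Assumptions 2.1 and 2.2, with $\|K\|_{L_2\to L_\infty}\le\kappa\sqrt{2n}$, such that*

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_2}\ \ge\ \frac{\mu^\gamma}{28}\,\|u_p(p,0)\|_{L_2}\ \ge\ \frac{\mu^\gamma}{28\sqrt{2\kappa n}}$$

*for every $p\in P$ and every $\mu\in[2^{-n},1]$.*

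*Proof.* Number the cells by $k=0,\dots,n-1$ and let $a_k=(\rho/2)^k$. We apply Lemma 5.2 to the recursion

$$z_0=p,\qquad z_{k+1}=\rho\,\varphi_\mu(z_k)-a_{k+1}. \tag{16}$$

Here $B$ is $\rho$ times the shift matrix and $b^1$ is the first unit vector, so the hypotheses of the lemma hold. Primes will denote derivatives from the right with respect to $p$.

**Step 1:** Let $\mu=0$. Then $z_k=a_kT^k(p)$, where $T^k$ is the $k$-th iterate of the tent map $T(t)=2|t|-1$. Thus $|z_k'|=|y_k'|=\rho^k$ at every $p$, and (12) gives

$$\|u_p(p,0)\|_{L_2}^2=\frac1{2\kappa n}\sum_{k=0}^{n-1}\rho^{2k}. \tag{17}$$

This proves the second inequality.

**Step 2:** Let $\mu>0$ and $\epsilon=2\sqrt{\beta\mu}$, so that $\varphi_\mu(t)=\sqrt{t^2+\epsilon^2}$. We claim that

$$|z_k|\le a_k+\epsilon^2/a_k\quad\text{for all }k\text{ and all }p\in P. \tag{18}$$

This is clear for $k=0$. The function $\varphi_\mu$ increases with $|t|$ and has Lipschitz constant $1$. Hence (18) for $k$ implies

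$$\varphi_\mu(z_k)\le\varphi_\mu(a_k)+\frac{\epsilon^2}{a_k}\le a_k+\frac{3\epsilon^2}{2a_k}.$$

With $\rho a_k=2a_{k+1}$ we conclude that

$$-a_{k+1}\le z_{k+1}\le a_{k+1}+\frac{3\rho^2}4\,\frac{\epsilon^2}{a_{k+1}},$$

which completes the induction.

**Step 3:** Let $\mu\in[2^{-n},1]$, and let $\ell\ge0$ be the least index with $a_\ell\le2\epsilon$. Since $a_{n/2}\le2^{-n/2}\le\sqrt\mu$, we have $\ell\le n/2$. If $\ell=0$, then $|z_\ell|\le1=a_\ell\le2\epsilon$. If $\ell>0$, then $\epsilon/2\le\rho\epsilon<a_\ell\le2\epsilon$. Using (18) in the second case, we obtain in both cases

$$|z_\ell|\le\tfrac52\epsilon,\qquad a_\ell\ge\sqrt\mu .$$

The first of these bounds yields $|\varphi_\mu'(z_\ell)|\le5/\sqrt{29}<13/14$. By the chain rule,

$$|y_k'(p,\mu)|=\rho^k\prod_{i=0}^k|\varphi_\mu'(z_i)|\le\frac{13}{14}\,\rho^k\quad\text{for all }k\ge\ell .$$

Comparison with Step 1 shows that $|y_k'(p,\mu)-y_k'(p,0)|\ge\rho^k/14$ for these $k$.

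**Step 4:** From (14) and (17) we infer

$$\frac{\|u_p(p,\mu)-u_p(p,0)\|_{L_2}^2}{\|u_p(p,0)\|_{L_2}^2}\ge\frac{\rho^{2\ell}}{2\cdot14^2}\cdot\frac{\sum_{k=0}^{n-\ell-1}\rho^{2k}}{\sum_{k=0}^{n-1}\rho^{2k}}\ge\frac{\rho^{2\ell}}{28^2},$$

because $n-\ell\ge n/2$ and the terms of the sums decrease. Finally, $\rho^\ell=a_\ell^{2\gamma}\ge\mu^\gamma$. $\square$

**Corollary 5.4.** *Let $\mathcal E(\kappa,\mu)$ be the supremum of $E_2(\mu)$ over all problems which satisfy Assumptions 2.1 and 2.2 with a given $\kappa\ge9$. Then for $0<\mu\le1/2$,*

$$\frac{\mu^{3/(2\sqrt\kappa)}}{50\sqrt{\kappa\log_2(1/\mu)}}\ \le\ \mathcal E(\kappa,\mu)\ \le\ 30\,\mu^{c_0/\sqrt\kappa}.$$

*Proof.* The upper bound is Theorem 4.1. For the lower bound, let $n$ be the least even integer with $2^{-n}\le\mu$. Then $n\le3\log_2(1/\mu)$, and Theorem 5.3 gives $E_2(\mu)\ge\mu^\gamma/(28\sqrt{\kappa n})$. Now use (15). $\square$

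**Remark 5.5.**

1. The data can be written down explicitly. Let $\chi_k$ be the characteristic function of cell $k$, and let $u_k^\pm$ be the means of $u$ over its two halves. Then (13) reads
$$\langle u,Ku\rangle=\frac{\kappa-1}{8n}\sum_{k=0}^{n-2}(u_k^++u_k^--u_{k+1}^++u_{k+1}^-)^2+\frac{\beta-1}{4n}\Big((u_0^+-u_0^-)^2+(u_{n-1}^++u_{n-1}^-)^2\Big),$$
$$f=\frac1{1-\rho^2}\sum_{k=1}^{n-1}a_k(\sigma\chi_k-\rho\chi_{k-1}),\qquad h=-\sigma\chi_0 .$$
In particular, $K$ has rank $n+1$ and $\|f\|_{L_\infty}\le\sqrt\kappa$. This is an optimal control problem for an integrator, with a quadratic cost on the state $\int_0^xu$ at $2n$ equidistant points. We make no claim about lower bounds for a prescribed elliptic state equation.

2. For $\kappa=n^2$ and even $n\ge4$, the relative error exceeds $1/80$ at every parameter for all $\mu\in[2^{-\sqrt\kappa},1]$.

3. If $p$ is not a dyadic rational, no $z_k(p,0)$ vanishes. Then (2) holds with $r=1$, and so does (3). For fixed $\kappa>9$, however, any estimate by $c\,\mu^{1/4}$ in $L_2$ which is valid at $\mu=2^{-n}$ has $c\ge2^{(1/4-\gamma)n}/(28\sqrt{2\kappa n})$, whichever parameter is chosen. In the same way, the constant in Theorem 4.2(a) can grow exponentially in $\|K\|_{L_2\to L_\infty}^2$ at fixed condition number.

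A different barrier or penalty function does not remove the difficulty. Any accurate approximation of the sensitivity in this example must vary extremely fast.

**Proposition 5.6.** *In the problem of Theorem 5.3, let $\delta=\rho^{n-1}/(2\sqrt{\kappa n})$. Every map $v:P\to L_2$ with Lipschitz constant at most $2^{n-1}\delta$ satisfies $\|v-u_p(\cdot,0)\|_{L_2(P\times\Omega)}\ge\delta/\sqrt2$.*

*Proof.* The function $\psi=\sqrt n\,\chi_{n-1}$ has unit norm. By Step 1 above, $\langle u_p(p,0),\psi\rangle$ alternates between $-\delta$ and $\delta$ on $2^n$ consecutive intervals of length $\tau=2^{1-n}$. Put $g=\langle v-u_p(\cdot,0),\psi\rangle$. For $p$ in an odd-numbered interval we have $|g(p+\tau)-g(p)|\ge2\delta-\delta$, and hence $g(p)^2+g(p+\tau)^2\ge\delta^2/2$. Integration over these intervals, whose total length is $1$, proves the claim. $\square$

For $\kappa=n^2$ we have $\delta\ge1/(16n^{3/2})$. An accuracy which is only polynomially small in $\kappa$ thus requires a Lipschitz constant which is exponentially large in $\sqrt\kappa$.

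### 5.4 An Example with Limited Smoothing

Our last example is a single problem whose sensitivities converge slowly at every parameter as $\mu\searrow0$.

**Theorem 5.7.** *For every $s\in[2,\infty]$ there is a problem satisfying Assumption 2.1, with $K$ compact from $L_2$ to $L_s$, such that*

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_1}\ge c\,\frac{\mu^{(s-1)/(4s-2)}}{|\ln\mu|^4}\quad\text{for all }p\in P\text{ and }0<\mu\le\tfrac12 .$$

*Proof.* **Step 1:** We construct one block. Let $m=2^j$ and $0<\rho\le1/2$. Let $O$ be a normalized Hadamard matrix, that is, an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. We use $3m$ input cells $(l,i)$, where $1\le l\le m$ and $i\in\{-1,0,1\}$, and $m$ output cells $k$. With $t_l=-1+(2l-1)/m$, we set

$$z_{l,i}=p-t_l-\frac im,\qquad z_k=\frac\rho{\sqrt6}\sum_{l=1}^mO_{kl}\,(y_{l,-1}-2y_{l,0}+y_{l,1}).$$

This has the form (12). The nonzero rows of $B$ are orthogonal and have length $\rho$, and $B^\top b(p)=0$ because $b(p)$ vanishes on the output cells. Lemma 5.2 therefore provides a problem with $f+ph=-\sigma b(p)$, so that $|f|,|h|\le1$. Since $\kappa-1=4\rho/(1-\rho)^2\le16\rho$, we also have

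$$\|K\|_{L_2\to L_s}\le16\rho\,(8m)^{1/2-1/s}. \tag{19}$$

**Step 2:** We estimate the error of this block. The hat functions $\zeta_l(p)=\max\{1/m-|p-t_l|,0\}$ have supports which tile $[-1,1]$. The second difference in the definition of $z_k$ equals the convolution $\varphi_\mu''*\zeta_l$. Here $\varphi_\mu''$ is a nonnegative measure of mass $2$, concentrated at the origin if $\mu=0$. With $\delta=2\rho/\sqrt{6m}$, it follows for all $p\in P$ and $\mu\ge0$ that

$$|z_k(p,\mu)|\le\delta/m,\qquad|z_k'(p,\mu)|\le\delta,\qquad|y_k'(p,0)|=|z_k'(p,0)|=\delta .$$

Suppose that $\sqrt\mu\ge\rho m^{-3/2}$. Then $|z_k|\le\sqrt\mu$, so $|\varphi_\mu'(z_k)|\le1/2$ and $|y_k'(p,\mu)|\le\delta/2$. The output cells fill a quarter of $\Omega$, and $\beta\le3$. Hence (14) gives

$$\|u_p(p,\mu)-u_p(p,0)\|_{L_1}\ge\frac\delta{48}\ge\frac{\rho}{60\sqrt m}. \tag{20}$$

**Step 3:** We join the blocks. Divide $\Omega$ into intervals of lengths $\tau_j=1/(j(j+1))$, $j\ge1$. By an affine change of the variable $x$, place on the $j$-th interval the block with $m=2^j$ and $\rho=\tau_jm^{1/s-1/2}$. The change of variables multiplies the norm in (19) by $\tau_j^{1/s-1/2}$, so the $j$-th operator has norm at most $c\,\tau_j^{1/2}$ from $L_2$ to $L_s$.

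As $s\ge2$, the norm of a direct sum of such operators is the supremum of their norms. The full operator $K$ is therefore a limit of finite rank operators, and hence compact from $L_2$ to $L_s$. System (4) decouples into the blocks. By (7), the difference quotients on block $j$ have squared $L_2$ norm at most $\tau_j$. Thus $u_p$ exists in $L_2$ for all $p$ and $\mu$ by dominated convergence.

Given $\mu\le1/2$, let $j\ge1$ be the least index for which $m=2^j$ satisfies $m^{1/s-2}\le\sqrt\mu$. Then $m^{1/s-2}\ge\sqrt\mu/4$ and $j\le c|\ln\mu|$, and (20) applies to block $j$. The contribution of this block to the $L_1$ error is at least

$$\frac{\tau_j^2}{60}\,m^{1/s-1}\ge c\,|\ln\mu|^{-4}\mu^{(s-1)/(4s-2)} .\qquad\square$$

**Remark 5.8.**

1. For finite $s$ the exponent is smaller than $1/4$. Hence Theorem 4.2 becomes false if $L_\infty$ is replaced by $L_s$ in Assumption 2.2.

2. For $s=\infty$ the example belongs to the class of [7]. It shows that the $L_1$ rate $1/2$, which is observed in [7, Section 5] under (2), can fail at all parameters at once. In the mean, the rate $1/4$ which Theorem 4.2(a) implies for $q<2$ is the best possible.

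3. For $s=\infty$ we have $u(p,0)+\eta(p,0)\le4^{-j}$ on the output cells of block $j$, whose measure is $\tau_j/4$. Condition (2) thus fails for every $p\in P$ and every $r>0$. In particular, Theorem 4.2 cannot be obtained by showing that (2) holds at most parameters.

## A A Truncation Lemma

Bourdaud and Meyer [3] and Oswald [10] proved that $w\mapsto|w|$ is bounded on Sobolev spaces of order between $1$ and $3/2$. Lemma 3.1 requires a bound which tends to one at a linear rate as the order approaches one. We obtain it by freezing the zero set of $w$ and interpolating the resulting linear operator, a device taken from this line of work.

We use the Hardy inequality

$$\int_I\frac{|v(p)|^2}{|p-t|^{1/2}}\,dp\le c\,\big([v]_I^2+|I|^{-1/2}\|v\|_{L_2(I)}^2\big),\qquad t\in\bar I, \tag{21}$$

which holds for all bounded intervals $I$ and all $v\in H^{1/4}(I)$ with an absolute constant. It follows by extension and scaling from the inequality $\int_{\mathbb R}|v|^2|p|^{-1/2}dp\le c\,[v]_{\mathbb R}^2$ for $v\in H^{1/4}(\mathbb R)$, see [5].

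**Lemma A.1.** *There is an absolute constant $A\ge3$ such that*

$$\|(\varphi_\mu(w))'\|_\theta\le A^\theta\|w'\|_\theta$$

*for all $\theta\in[0,1]$, all $\mu\ge0$ and all $w\in H^1(P)$ with $w'\in V_\theta$.*

*Proof.* First let $\mu=0$. Let $I$ run through the components of the open set $\{p\in P:w(p)\ne0\}$, and call $I$ *inner* if $\bar I\subset P$. At most two components are not inner. Define a linear operator $W$ by

$$Wv=\begin{cases}\operatorname{sgn}(w)\,(v-v_I)&\text{on each inner component }I,\\ \operatorname{sgn}(w)\,v&\text{on the other components},\\0&\text{where }w=0.\end{cases}$$

Its norm on $L_2(P)$ is at most $1$. Since $w'$ has mean zero on every inner component, we have $Ww'=|w|'$.

To bound $W$ on $V$, we split the double integral $[Wv]_P^2$ into pairs of points in a common component and all other pairs. For $p\in I$ we have $\int_{P\setminus I}|p-t|^{-3/2}dt\le4\operatorname{dist}(p,\partial I)^{-1/2}$, and therefore

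$$[Wv]_P^2\le\sum_I[v]_I^2+16\sum_I\int_I\frac{|Wv|^2}{\operatorname{dist}(p,\partial I)^{1/2}}\,dp .$$

For an inner component, the last integral is at most $c\,[v]_I^2$ by (21) and (8). For each of the others it is at most $c\,\|v\|_V^2$, by (21) applied on $P$. Hence $\|Wv\|_V\le A\|v\|_V$ with an absolute constant $A\ge3$. By interpolation, $W$ has norm at most $A^\theta$ on $V_\theta$. This settles the case $\mu=0$.

For $\mu>0$, the function $\frac12\varphi_\mu''$ is a probability density, and

$$(\varphi_\mu(w))'=\frac12\int_{\mathbb R}|w-a|'\,\varphi_\mu''(a)\,da\quad\text{in }L_2(P).$$

By the first case, each $|w-a|'$ lies in the ball of radius $A^\theta\|w'\|_\theta$ of $V_\theta$. This ball is convex and closed in $L_2(P)$, so it contains the average as well. $\square$
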